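# Universality of Sharpness-Aware Minimization near Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) can turn a saddle point of the loss into an attractor. We ask which other attractors it can create, and we locate the boundary between no recurrent motion and arbitrary motion. For unnormalized SAM with radius $\rho$, bounded trajectories come to rest if every Hessian eigenvalue is at least $-1/\rho$. If a single eigenvalue may fall below this value, by however small a margin, then every smooth flow without rest points on a closed manifold occurs as an attractor. For the standard normalized SAM with a small radius, the boundary is set by the order of the saddle. Near a nondegenerate saddle, almost every trajectory leaves or hits the saddle. Near a cubic saddle, any prescribed flow occurs up to a small error and an extra circle factor, with one loss serving for all small radii. In particular, on a suitable finite dataset, full-batch SAM for a single cubic neuron has a chaotic attractor at distance of order $\rho$ from the origin. Small learning rates and momentum do not remove these traps.

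## 1. Introduction

Sharpness-aware minimization (Foret et al., 2021) seeks flat minima by evaluating the gradient at a perturbed weight. This changes which states are stable. Kim et al. (2026) showed that an index-one saddle point with negative Hessian eigenvalue $\lambda_1$ attracts unnormalized SAM as soon as $\rho>-1/\lambda_1$. They explained the trap through the phase portrait of the gradient flow, in which all recurrence consists of equilibria.

That picture leaves open what it means to be stuck near a saddle. The perturbation might only change the number and stability of equilibria, or it might destroy the gradient structure altogether. We therefore ask: *which motions can SAM sustain near a saddle point when the batch is full and the learning rate is infinitesimal?*

Our contributions are the following.

- We prove that the threshold of Kim et al. also separates rest from universality. An arbitrarily $C^2$-small perturbation of $-w_1^2/(2\rho)$ realizes any flow without rest points as an attractor (Theorems 1 and 2).
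- We prove that normalized SAM with a small radius has no attractor near a nondegenerate saddle other than the saddle itself, whereas cubic saddles are universal for all small radii (Theorems 3 and 4).
- We deduce chaos in least-squares training of one neuron, and we show that the traps survive discretization and momentum (Corollaries 1 and 2).

## 2. Background

Let $\ell:\mathbb R^n\to\mathbb R$ be a smooth loss with Hessian $H_\ell$. The update $w_{k+1}=w_k-\eta\nabla\ell(w_k^p)$ has the continuous-time limit

$$\dot w=-\nabla\ell(w^p),\qquad w^p=\begin{cases}w+\rho\nabla\ell(w)&\text{(USAM)},\\ w+\rho\nabla\ell(w)/\|\nabla\ell(w)\|&\text{(SAM)}.\end{cases}\tag{1}$$

A SAM trajectory stops if it reaches a critical point of $\ell$. At a critical point with Hessian $H$, the Jacobian of USAM is $-(H+\rho H^2)$, which gives the criterion of Kim et al.

We use a robust notion of attractor. Let $\mathcal A$ be a compact $C^2$ submanifold without boundary that is invariant under a flow $\varphi_t$. Let $D^\perp\varphi_t$ be the map induced on the normal spaces $\mathbb R^n/T_w\mathcal A$. We call $\mathcal A$ a *normal attractor* if, for some $T>0$,

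$$\|D^\perp\varphi_T(w)\|<\min\{1,\ \sigma_{\min}(D\varphi_T|_{T_w\mathcal A})^2\}\quad\text{for all }w\in\mathcal A.\tag{2}$$

This is attracting normal hyperbolicity of order two, and it does not depend on the choice of norms. A normal attractor attracts an open set of initial points and survives small changes of the vector field.

Throughout, $M$ is a closed smooth manifold and $X$ is a smooth, nowhere vanishing vector field on $M$. Examples are periodic motion, quasiperiodic motion on a torus, and Anosov flows. A field $Y$ with zeros can be included by passing to $Y+\partial_\theta$ on $M\times S^1$.

## 3. Related Work

For $L$-smooth losses, USAM approaches stationarity under the condition $\rho L<1$ (Andriushchenko & Flammarion, 2022; Khanh et al., 2024). Normalized SAM need not converge (Si & Yun, 2023; Adly & Le, 2026). On convex quadratics it approaches a two-cycle (Bartlett et al., 2023), whose amplitude vanishes with the learning rate. Compagnoni et al. (2023) study attraction to saddles in continuous time, using a drift that is the gradient of a regularized loss. The potential in the proof of Theorem 3 comes from the last two works.

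Park et al. (2025) found attracting equilibria with $\nabla\ell(w^p)=0\ne\nabla\ell(w)$. Our constructions start from equilibria of this kind. To our knowledge, no earlier work exhibits a limit cycle or a chaotic attractor of the full-batch flow (1).

**Comparison to other universality results.** Smale (1976) realized arbitrary dynamics in competitive systems, and Andrade et al. (2021) did so approximately for replicator dynamics. Tao (2017) characterized the flows that embed in a potential well. From Tao we borrow the method of averaging a one-form along the flow and then applying the Nash embedding theorem. In that setting some flows are obstructed and the embedded copies do not attract. Gradient flows of indefinite metrics go back to Brayton & Moser (1964), and gradient descent–ascent is known to cycle (Flokas et al., 2019; Mourrat, 2026). Lemma 1 below strengthens cycling to universality, with a single strongly concave ascent variable.

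## 4. Main Results

We treat USAM in Section 4.1 and normalized SAM in Sections 4.2 and 4.3. Section 4.4 returns to the discrete algorithm.

### 4.1. USAM Dynamics on Either Side of the Threshold

We begin with an elementary observation, which needs no upper bound on the Hessian.

**Theorem 1. (Rest up to the threshold)** *If $H_\ell(w)\succeq-I/\rho$ for all $w$, then every limit point of a bounded USAM trajectory is an equilibrium.*

*Proof.* See Appendix A.

The reason is the identity $\frac{d}{dt}w^p=-(I+\rho H_\ell(w))\nabla\ell(w^p)$. When one eigenvalue of $H_\ell(w)$ passes $-1/\rho$, the perturbed weight starts to ascend in one direction while it descends in the others. One such direction is enough to produce any motion.

**Lemma 1. (One ascent variable suffices)** *For every $(M,X)$ there are $k\ge1$, $\mu>0$ and $a,b\in C_c^\infty(\mathbb R^k)$ such that the system*

$$\dot\tau=a(\xi)-\mu\tau,\qquad\dot\xi=-\tau\nabla a(\xi)-\nabla b(\xi)\tag{3}$$

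*on $\mathbb R\times\mathbb R^k$ has a normal attractor on which it is smoothly conjugate to $X$.*

*Proof.* See Appendix A.

System (3) is descent in $\xi$ and ascent in $\tau$ for the function $\tau a+b-\mu\tau^2/2$. USAM can reproduce it exactly.

**Theorem 2. (Universality beyond the threshold)** *Fix $(M,X)$ and $\rho,\varepsilon>0$. There are a dimension $n$ and a smooth function $R$, supported in the $\varepsilon$-ball of $\mathbb R^n$ with $\|R\|_{C^2}<\varepsilon$, with the following property. USAM for*

$$\ell(w)=-\frac{w_1^2}{2\rho}+R(w)$$

*has a normal attractor in that ball, on which it is smoothly conjugate to $cX$ for a constant $c>0$.*

*Proof.* See Appendix A.

The Hessian of this loss is everywhere within $\varepsilon$ of $\operatorname{diag}(-1/\rho,0,\dots,0)$, so the constant in Theorem 1 is optimal. The construction is local, and the loss can be made coercive far from the attractor.

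### 4.2. SAM Dynamics near a Nondegenerate Saddle Point

The loss in Theorem 2 depends on $\rho$. For a fixed loss and a small radius, USAM satisfies the hypothesis of Theorem 1 on any given compact set. Normalized SAM is different, because its effective radius $\rho/\|\nabla\ell\|$ is unbounded near a critical point. An invertible Hessian still prevents sustained motion.

**Theorem 3. (No further attractors at nondegenerate points)** *Let $d$ be a critical point with invertible Hessian. There is a ball $U$ centered at $d$ such that, for all sufficiently small $\rho$, almost every SAM trajectory starting in $U$ either leaves $U$ or reaches $d$ in finite time.*

*Proof.* See Appendix A.

### 4.3. Cubic Saddle Points Are Universal

For a homogeneous loss, rescaling the weights is equivalent to rescaling $\rho$. An attractor of SAM for a cubic form therefore exists at every radius.

Homogeneity is also an obstacle. If $\nabla\ell(w^p)=0$ for a cubic form, then $H_\ell(w^p)$ is singular, so no equilibrium of SAM is hyperbolic. We build on a periodic orbit instead.

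**Lemma 2. (An explicit limit cycle)** *Let $s,u,r\in\mathbb R$ and $x,y\in\mathbb R^2$. For small $\delta>0$, SAM with $\rho=1$ for the cubic form*

$$\mathcal C_0=\tfrac12su^2-\tfrac12u(\|y\|^2+r^2)+\tfrac12r\|x\|^2+\delta s\left(\langle x,y\rangle-\tfrac14\|y\|^2-\tfrac12r^2\right)-\tfrac32\delta^2s^2r-\tfrac58\delta^3s^3$$

*has a linearly stable periodic orbit, along which $x$ and $y$ rotate rigidly. The vectors $(s,u)$ and $(s^p,u^p)$ are constant on this orbit and linearly independent.*

*Proof.* See Appendix A.

Because of this independence, a linear function can vanish at $w^p$ but not at $w$. Multiplying it by a quadratic form in new variables inserts an arbitrary symmetric matrix into the perturbation step without affecting the descent step. This leads to our main theorem.

**Theorem 4. (Universality at every small radius)** *Fix $(M,X)$ and $\varepsilon>0$. There are a cubic form $\mathcal C$ on some $\mathbb R^n$, a constant $c>0$, a vector field $\tilde X$ with $\|\tilde X-X\|_{C^1}<\varepsilon$, and a nowhere vanishing $\Omega\in C^1(M)$ such that the following holds. Let $\ell$ be any smooth loss with*

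$$\ell(w)=\ell(0)+\mathcal C(w)+O(\|w\|^4).$$

*(i) For every sufficiently small $\rho$, SAM has a normal attractor $\mathcal A_\rho\cong M\times S^1$ on which $\|w\|=\Theta(\rho)$. In suitable coordinates the motion on it is*

$$\dot m=c\rho\,(\tilde X(m)+o(1)),\qquad\dot\theta=c\rho\,(\Omega(m)+o(1)),$$

*where the errors tend to zero in $C^1(M\times S^1)$ as $\rho\to0$.*

*(ii) Let $H$ be any invertible symmetric matrix. For every sufficiently small $\rho$, the set $\mathcal A_\rho\times\{0\}$ is a normal attractor of SAM for the loss $\ell(w)+\frac12w'^\top Hw'$.*

*Proof.* See Appendix A.

By (ii), the saddle can be strict, with any number of negative eigenvalues. These directions are stabilized by the mechanism of Kim et al., while the flat directions carry the prescribed motion. By Theorem 3, the flat directions cannot be dispensed with.

**Corollary 1. (Chaos in one neuron)** *For every $(M,X)$ and $\varepsilon$, there is a finite dataset for which Theorem 4 applies to*

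$$\ell(w)=\frac1{2N}\sum_{i=1}^N\left(y_i-\langle w,x_i\rangle^3\right)^2.$$

*In particular, there is one dataset such that, for every sufficiently small $\rho$, SAM has a normal attractor at distance $\Theta(\rho)$ from the origin on which every trajectory has a positive Lyapunov exponent.*

*Proof.* See Appendix A.

### 4.4. Learning Rate and Momentum

Kim et al. propose momentum as an aid to escaping saddles. At small learning rates it does not release a trajectory from the attractors above.

**Corollary 2. (Discrete SAM with momentum)** *Let $\mathcal A$ be an attractor from Theorem 2 or 4, let $W$ be a neighborhood of $\mathcal A$, and let $\gamma\in[0,1)$. For all sufficiently small $\eta$ and all $w_0$ in a smaller neighborhood independent of $\eta$, the iterates*

$$v_k=\gamma v_{k-1}+\nabla\ell(w_k^p),\qquad w_{k+1}=w_k-\eta v_k,\qquad v_{-1}=0,$$

*stay in $W$ forever and do not converge. On every window of $O(1/\eta)$ steps, they follow a trajectory of (1) to within $O(\eta)$, with time step $\eta/(1-\gamma)$.*

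*Proof.* See Appendix A.

## 5. Limitations and Future Work

Our losses and datasets are constructed, their dimension can be large, and we do not estimate the basins of attraction. The results do not show that such attractors are common in practice. We report no experiments and do not treat mini-batch noise.

We do not know whether the circle factor in Theorem 4 can be removed for a nowhere vanishing $X$. It is also open whether Corollary 1 holds for the quadratic-activation network used by Kim et al., extended to vector inputs and outputs. Its cubic term has an additional scaling symmetry that our argument does not handle.

## 6. Conclusion

Stable saddle points are the simplest of the attractors that SAM creates. Without normalization, arbitrary dynamics becomes possible at exactly the curvature where saddles begin to attract. With normalization, it becomes possible at cubic saddles, however small the radius. A general theory of SAM near saddles must therefore use more than smoothness and the smallness of $\rho$ and $\eta$.

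## A. Proofs

We use the theorem of Nash (1956) that every closed Riemannian manifold has a smooth isometric embedding in a Euclidean space. We also use the following standard facts.

**(F1)** (Fenichel, 1971; Hirsch et al., 1977, Theorem 4.1.) A normal attractor is asymptotically stable. Every sufficiently $C^2$-close vector field has a $C^2$-close normal attractor. The restricted vector fields are therefore $C^1$-close.

**(F2)** (Hirsch et al., 1977.) Let $\Sigma$ be a compact manifold of equilibria of a gradient field. Suppose that the Jacobian is invertible on the normal spaces and has a positive eigenvalue. Then $\Sigma$ has a neighborhood such that, for every sufficiently $C^1$-close field, the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

**(F3)** (Fenichel, 1979.) Consider a smooth system $\dot\nu=F(\nu,z,\kappa)$, $\dot z=\kappa G(\nu,z,\kappa)$. Suppose that, for $z$ in a closed ball, $F(\nu_0(z),z,0)=0$ with $\nu_0$ smooth and $\partial_\nu F$ Hurwitz there. For small $\kappa>0$ there is a locally invariant graph that converges to $\nu_0$ in $C^3$ and attracts at a rate bounded below.

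**(F4)** If the normal or tangent part of $D\varphi_t$ is block triangular, it suffices to check (2) on the diagonal blocks. Indeed, over time $jT$ the off-diagonal blocks cost a factor polynomial in $j$, while the margin in (2) grows exponentially.

Together, (F1), (F3) and (F4) show that a normal attractor of the reduced system $\dot z=G(\nu_0(z),z,0)$ gives a normal attractor of the full system. Its vector field, divided by $\kappa$, converges in $C^1$ to the reduced one.

### Proof of Theorem 1

Put $g=\nabla\ell(w^p)$ and $S=I+\rho H_\ell(w)\succeq0$. Then $\frac{d}{dt}w^p=-Sg$ and $\frac{d}{dt}\ell(w^p)=-g^\top Sg\le0$. By LaSalle's principle, $g^\top Sg=0$ on the limit set of a bounded trajectory, and hence $Sg=0$ there. Along each orbit in the limit set, $w^p$ is thus constant, and so is $\dot w=-\nabla\ell(w^p)$. These orbits are bounded, so $\dot w=0$. ∎

### Proof of Lemma 1

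Let $\phi_t$ be the flow of $X$ and $j=\dim M+1$.

*Step 1: the ascent coordinate.* Flow-box coordinates and compactness give a finite-dimensional space $V\subset C^\infty(M)$ such that $f\mapsto(Xf,\dots,X^jf)(m)$ maps $V$ onto $\mathbb R^j$ for every $m$. The pairs $(m,f)$ at which this vector vanishes form a manifold of dimension $\dim V-1$, whose projection to $V$ is null. Choose $f$ outside the projection. Then $Xf$ vanishes identically on no orbit arc.

Consequently $\int_0^1|Xf|\circ\phi_t\,dt$ has a positive lower bound on $M$. Since $f$ is bounded, it cannot be monotone on arbitrarily long arcs. Thus there is $T>1$ such that $Xf$ has a zero on every arc of duration $T-1$.

*Step 2: a metric.* Define

$$\psi=(Xf)^2,\qquad\bar\psi=\int_0^1\psi\circ\phi_t\,dt>0,\qquad P=\int_0^1(1-t)\,\psi\circ\phi_t\,dt.$$

Integration by parts gives $XP=\bar\psi-\psi$. For $0<\epsilon\le\frac12$, the one-form $\alpha=(Xf)\,df+\epsilon\,dP$ satisfies

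$$v:=\alpha(X)=(1-\epsilon)\psi+\epsilon\bar\psi>0,\qquad\frac\psi v-1=\epsilon\,\frac{\psi-\bar\psi}{v}\le\epsilon\left(2-\frac{\min\bar\psi}{\psi+\epsilon\max\bar\psi}\right).$$

At time $t$ after a zero of $Xf$ we have $\psi\le Kt^2$, with $K$ uniform. Moreover $\int_0^1(Kt^2+\epsilon\max\bar\psi)^{-1}dt\to\infty$ as $\epsilon\to0$. We can therefore fix $\epsilon$ so that $\int_0^T(\psi/v-1)\circ\phi_t\,dt\le-\epsilon$ everywhere.

Choose a Riemannian metric in which $X$ is orthogonal to $\ker\alpha$ and $\|X\|^2=v$. Then $\alpha=\langle X,\cdot\rangle$, and the component of $\nabla f$ along $X$ has squared length $\psi/v$. Scaling up the metric on $\ker\alpha$ makes the other component uniformly small. We thus arrange that

$$\int_0^T(\|\nabla f\|^2-1)\circ\phi_t\,dt\le-\epsilon/2.\tag{4}$$

*Step 3: the embedding.* Embed $M$ isometrically in $\mathbb R^k$, and let $\pi$ be the nearest-point projection. On $M$ set

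$$a_0=\mu f+Xf,\qquad b_0=-\epsilon P-f\,Xf-\tfrac\mu2f^2,$$

so that $f\,da_0+db_0=-\alpha$. Take compactly supported $a,b$ that near $M$ equal $a_0\circ\pi$ and $b_0\circ\pi+\frac\Lambda2\operatorname{dist}(\cdot,M)^2$, respectively.

Their gradients on $M$ are the intrinsic gradients of $a_0$ and $b_0$. Hence $\mathbb R\times M$ is invariant under (3). On it, with $y=\tau-f(m)$, the system reads

$$\dot m=X-y\nabla a_0,\qquad\dot y=y\left[\mu(\|\nabla f\|^2-1)+\langle\nabla f,\nabla(Xf)\rangle\right].$$

The graph $\{y=0\}$ is invariant and carries exactly $X$. By (4), the linearized flow multiplies $y$ over time $T$ by at most $e^{K'-\mu\epsilon/2}$, with $K'$ independent of $\mu$. The tangent dynamics does not depend on $\mu$, so (2) holds in the $y$ direction for large $\mu$.

In the directions normal to $\mathbb R\times M$, the linearization is $-\Lambda I$ plus a term independent of $\Lambda$. Taking $\Lambda$ large and applying (F4) completes the proof. ∎

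### Proof of Theorem 2

Replacing $\ell$ by $\ell/\rho$ converts radius $1$ into radius $\rho$ and only rescales time. We may therefore assume $\rho=1$.

Take $a,b,\mu$ from Lemma 1, and take $K$ such that $|\tau|<K$ on its attractor. Let $\chi$ be a smooth function equal to $1$ on $[-K,K]$ and supported in $(-2K,2K)$. For small $\delta>0$, put $\kappa=\delta\mu<1$, write $w=(u,\xi)$, and define

$$R=-\tfrac12\chi(\kappa\|\xi\|)\,\chi(\kappa u-5K)\,(\kappa u-5K)^2+\chi(u)\left[\delta u\,a(\xi)+\delta^2\mu\,b(\xi)\right].$$

This function has compact support, and its Hessian is $O(\delta)$ uniformly.

Set $\tau=5K-\kappa u$, and consider the region $|\tau|<K$, $\|\xi\|<K/\kappa$. There $\ell=-u^2/2-\tau^2/2$, so $w^p=(\kappa\tau,\xi)$. Near this perturbed point, $\ell=-u^2/2+\delta ua+\delta^2\mu b$. Hence $\dot u=\kappa\tau-\delta a$, and

$$\dot\tau=\delta^2\mu\,(a-\mu\tau),\qquad\dot\xi=-\delta^2\mu\,(\tau\nabla a+\nabla b).$$

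This is (3) multiplied by $\delta^2\mu$. For small $\delta$, the region contains the attractor of Lemma 1.

Finally, replace $\ell$ by $\lambda^2\ell(\cdot/\lambda)$. This preserves $-u^2/2$ and the Hessian bound, and it conjugates USAM by a dilation. For small $\lambda$, the attractor and the support of $R$ lie in the $\varepsilon$-ball, and $\|R\|_{C^1}$ is as small as required. ∎

### Proof of Theorem 3

Let $d=0$ and $H=H_\ell(0)$, and let $U$ have a small radius $r_0$. Call a trajectory *exceptional* if it stays in $U\setminus\{0\}$ for all $t\ge0$. All constants below are independent of $\rho$.

*Step 1: confinement to an annulus.* In $U$ we have $\dot w=-Hw+e$, with $\|e\|\le K(\rho+r_0\|w\|)$. Apply variation of constants, forward on the positive eigenspaces of $H$ and backward on the negative ones. For a bounded trajectory this gives $\limsup\|w\|\le K'\limsup\|e\|$. For small $r_0$, it follows that $\limsup\|w\|\le K''\rho$.

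With $\hat g=\nabla\ell/\|\nabla\ell\|$, Taylor expansion gives

$$\frac{d}{dt}\|\nabla\ell\|=-\|\nabla\ell\|\,\hat g^\top H_\ell\hat g-\rho\|H_\ell\hat g\|^2+O(\rho^2).$$

Since $H_\ell$ is uniformly invertible on $U$, this is at most $-c_1\rho$ whenever $\|\nabla\ell\|\le c_2\rho$. A trajectory entering that region reaches $0$ in finite time. So for every exceptional trajectory, $z=w/\rho$ eventually stays in a fixed compact annulus. We may assume that its interior contains the unit sphere.

*Step 2: the limiting field.* On the annulus, the field of $z$ converges in $C^1$, as $\rho\to0$, to $-\nabla V$ with

$$V(z)=\tfrac12z^\top Hz+\|Hz\|.$$

The critical points of $V$ solve $z=-Hz/\|Hz\|$. They form the unit spheres $\Sigma_\lambda$ of the eigenspaces with $\lambda<0$, and $V=|\lambda|/2$ on $\Sigma_\lambda$.

At $z\in\Sigma_\lambda$, the Hessian of $V$ is $H+H(I-zz^\top)H/|\lambda|$. It has eigenvalue $\lambda<0$ along $z$, and eigenvalue zero along the sphere. For every other eigenvalue $\lambda'$ of $H$, it has the eigenvalue $\lambda'(1+\lambda'/|\lambda|)\ne0$. Thus (F2) supplies disjoint neighborhoods $N_\lambda$ of the spheres.

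*Step 3: conclusion.* For small $\rho$, passing from a fixed smaller neighborhood of $\Sigma_\lambda$ to the outside of $N_\lambda$ lowers $V$ by at least a fixed $\Delta>0$. Choose still smaller closed neighborhoods $N'_\lambda$ on which the ranges of $V$ lie in disjoint intervals of length less than $\Delta$. For small $\rho$, the function $V$ decreases at a uniform rate outside $\bigcup N'_\lambda$.

An exceptional trajectory therefore visits some $N'_\lambda$ at arbitrarily large times. If it leaves $N_\lambda$ after a visit, then $V$ falls below its range on $N'_\lambda$ and can never return to that range. Hence the trajectory eventually stays in $N_\lambda$.

By (F2), it lies in a fixed null set at some integer time. The flow maps are local diffeomorphisms, so the initial points of exceptional trajectories form a null set. ∎

### Proof of Lemma 2

In this proof and the next, $O(\delta^j)$ denotes $\delta^j$ times a function that is smooth in all variables, including the small parameter at zero. For a polynomial $g$ of degree at most three, $\hat g(s,\xi)=s^3g(\xi/s)$ denotes its homogenization.

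With $\xi=(x,y,r)$ and $Q=\operatorname{diag}(0,0,-1,-1,-1)$, we have

$$\mathcal C_0=\tfrac12su^2+\tfrac12u\,\xi^\top Q\xi+\hat g(\delta s,\xi),\qquad g=\langle x,y\rangle-\tfrac14\|y\|^2+\tfrac r2(\|x\|^2-3-r)-\tfrac58.$$

*Step 1: three time scales.* Put $\xi=\delta z$ and $D=\sqrt{u^2+4s^2}$. For $u>0$, the gradient norm is $uD/2+O(\delta^2)$. Hence

$$s^p=s+\frac uD+O(\delta^2),\qquad u^p=u+\frac{2s}D+O(\delta^2),\qquad z^p=\Big(I+\frac2DQ\Big)z+O(\delta).$$

The curve $u+2s/D=0$ passes through $(s_*,u_*)=(-1/\sqrt8,\,1/\sqrt2)$, where $D=1$. Along this curve, $s=-D^2/(2\sqrt{1+D^2})$. Regard the following as functions of $s$ on the curve:

$$\sigma=s+\frac uD,\qquad\beta=\frac2D-1,\qquad p=\partial_u\Big(u+\frac{2s}D\Big),\qquad S=I+\frac2DQ=\operatorname{diag}(1,1,-\beta,-\beta,-\beta).$$

At $s_*$ we have $\sigma=1/\sqrt8$, $p=3/2$, $\beta=1$ and $\beta'>0$.

The exact equations of motion are

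$$\dot u=-s^pu^p-\tfrac{\delta^2}2z^{p\top}Qz^p,\qquad\dot z=-u^pQz^p-\delta\nabla_z\hat g(s^p,z^p),\qquad\dot s=-\tfrac12(u^p)^2-\delta^3\partial_s\hat g(s^p,z^p).$$

Since $p\ne0$, we may use $\nu=u^p/\delta^2$, $\zeta=Sz/\sigma$ and $s$ as coordinates. In these coordinates,

$$\begin{aligned}\dot\nu&=-p\left(\sigma\nu+\tfrac12\sigma^2\zeta^\top Q\zeta\right)+O(\delta),\\ \dot\zeta&=\delta\left[-\sigma S\nabla g(\zeta)+O(\delta)\right],\\ \dot s&=\delta^3\left[-\sigma^2\big(3g(\zeta)-\langle\zeta,\nabla g(\zeta)\rangle\big)+O(\delta)\right].\end{aligned}\tag{5}$$

The first equation is stable in $\nu$, because $p\sigma>0$.

*Step 2: the middle scale.* Freeze $s$ and now write $\zeta=(x,y,r)$. The system $\dot\zeta=-S\nabla g$ is the van der Pol type oscillator

$$\dot x=-y-rx,\qquad\dot y=\beta(x-y/2),\qquad\dot r=\beta\left(\tfrac12(\|x\|^2-3)-r\right).$$

Both this system and (5) commute with simultaneous rotations of $x$ and $y$. Where $x$ and $y$ are independent, the quantities $A=\|x\|^2$, $B=\langle x,y\rangle$, $E=\|y\|^2$ and $r$ are local coordinates on the quotient. They satisfy

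$$\dot A=-2B-2rA,\qquad\dot B=\beta A-(r+\beta/2)B-E,\qquad\dot E=\beta(2B-E).$$

For $\beta$ near $1$ there is an equilibrium

$$A=3-\beta,\qquad B=\beta A/2,\qquad E=\beta A,\qquad r=-\beta/2,$$

and $AE-B^2>0$ there. At $\beta=1$, the Jacobian in $(A,B,E,r)$ is

$$\begin{pmatrix}1&-2&0&-4\\1&0&-1&-1\\0&2&-1&0\\ \frac12&0&0&-1\end{pmatrix}.$$

Its characteristic polynomial is $\lambda^4+\lambda^3+5\lambda^2+4\lambda+3$. All coefficients are positive and $1\cdot5\cdot4>4^2+1^2\cdot3$, so it is Hurwitz by the Routh–Hurwitz criterion. The angle $\theta=\arg x$ turns at speed $\sqrt{AE-B^2}/A=\sqrt3/2\ne0$.

*Step 3: the slow scale.* At these equilibria, $\langle\zeta,\nabla g\rangle=-\frac12\frac{d}{dt}(\zeta^\top S^{-1}\zeta)=0$, because $\zeta^\top S^{-1}\zeta$ is rotation invariant. Substitution also gives $g=(\beta-1)(5-\beta)/8$. The last bracket in (5), at $\delta=0$, thus reduces to

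$$-\tfrac38\sigma^2(\beta-1)(5-\beta).$$

It vanishes at $s_*$, with derivative $-\frac32\sigma^2\beta'<0$.

Pass to the quotient in (5) and remove the prefactors $1,\delta,\delta^3$. At $\delta=0$, the resulting field has a zero. Steps 1–3 show that the three successive Schur complements of its Jacobian $J_0$ are Hurwitz. The implicit function theorem then gives an equilibrium for small $\delta$, with Jacobian

$$\operatorname{diag}(1,\delta I_4,\delta^3)\,(J_0+O(\delta)).$$

Rescale the spectral parameter in its characteristic determinant by $1$, $\delta$ and $\delta^3$ in turn. The eigenvalues are asymptotic to those of the three complements multiplied by these factors, so the Jacobian is Hurwitz.

The equilibrium lifts to the required periodic orbit. As $\delta\to0$, the rotation-invariant vectors $(s,u)$ and $(s^p,u^p)$ tend to $(s_*,u_*)$ and $(1/\sqrt8,0)$, which are independent. ∎

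### Proof of Theorem 4

Say that a system *carries $X$* if it has a normal attractor whose vector field, in some $C^2$ parametrization by $M$, is a positive multiple of a field at $C^1$ distance less than $\varepsilon$ from $X$. This property is $C^2$-open by (F1). It also passes from a reduced system to the full system in (F3).

*Step 1: descent–ascent on a cubic polynomial.* System (3) has the form $\dot\zeta=-S_0\nabla h_0(\zeta)$ with $S_0=\operatorname{diag}(-1,I)$. Approximating $h_0$ in $C^3$ near the attractor, we may assume that $h_0$ is a polynomial and that the system carries $X$.

We lower the degree using the Lagrangian form of backpropagation (LeCun, 1988). Compute the monomials of $h_0$ by successive multiplications $q_i=\Pi_i(\zeta,q_1,\dots,q_{i-1})$, where each $\Pi_i$ is a product of two of its arguments. Then $h_0(\zeta)=L(\zeta,q(\zeta))$ with $L$ affine. Define

$$h(\zeta,q,y)=L(\zeta,q)+\langle y,\,q-\Pi(\zeta,q)\rangle,\qquad S=S_0\oplus\frac1\kappa\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

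The polynomial $h$ has degree at most three. The system with field $-S\nabla h$ is

$$\dot\zeta=-S_0\nabla_\zeta h,\qquad\kappa\dot q=-(q-\Pi),\qquad\kappa\dot y=-\nabla_qL-(I-\partial_q\Pi)^\top y.$$

The matrix $\partial_q\Pi$ is strictly triangular. For frozen $\zeta$, the fast equations therefore have a unique equilibrium, smooth in $\zeta$, and all its eigenvalues equal $-1$. At this equilibrium $\nabla_\zeta h=\nabla h_0$, by the chain rule. By (F3), the system carries $X$ for small $\kappa$.

Fix such a $\kappa$. Since $S$ is invertible, the linearly conjugate system

$$\dot z=-\nabla h(Sz)\tag{6}$$

also carries $X$.

*Step 2: coupling to the limit cycle.* Fix $\delta$ in Lemma 2, and let $v\in\mathbb R^7$ be the variable of $\mathcal C_0$. Near the cycle, write $v=(\bar v,\theta)$, where $\bar v$ denotes the six rotation-invariant coordinates. The cycle is $\{\bar v=\bar v_*\}$, and the quotient Jacobian $J$ at $\bar v_*$ is Hurwitz.

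By the independence in Lemma 2, there are linear functions $l_1,l_2$ of $(s,u)$ such that, on the cycle,

$$l_1(v)=\|\nabla\mathcal C_0(v)\|,\qquad l_1(v^p)=0,\qquad l_2(v^p)=1.$$

For a new small parameter $\epsilon$, define the cubic form

$$\mathcal C(v,\xi)=\mathcal C_0(v)+\tfrac12l_1(v)\,\xi^\top(S-I)\xi+\hat h(\epsilon\,l_2(v),\xi).$$

It is invariant under the rotations of $v$. With $\xi=\epsilon z$, we have

$$\nabla_v\mathcal C=\nabla\mathcal C_0(v)+O(\epsilon^2),\qquad\nabla_\xi\mathcal C=\epsilon\,l_1(v)(S-I)z+\epsilon^2\nabla_z\hat h(l_2(v),z).$$

In particular, $\|\nabla\mathcal C\|=\|\nabla\mathcal C_0\|+O(\epsilon^2)$.

Consider SAM with $\rho=1$, and put $\bar v=\bar v_*+\epsilon^2\nu$. The displayed gradients give

$$z^p=Sz+O(\epsilon),\qquad l_1(v^p)=O(\epsilon^2),\qquad l_2(v^p)=1+O(\epsilon^2).$$

The quotient system is therefore

$$\dot\nu=J\nu+\mathcal E(z)+O(\epsilon),\qquad\dot z=\epsilon\left[-\nabla h(Sz)+O(\epsilon)\right],$$

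for some smooth function $\mathcal E$. Its reduced system is (6). By (F3), it carries $X$ for small $\epsilon$, which we now fix.

The velocity $\dot\theta$ does not depend on $\theta$ and is close to its nonzero value on the cycle. By (F4), the product of the quotient attractor with $S^1$ is a normal attractor for $\mathcal C$. It avoids the critical points of $\mathcal C$, and its vector field has the form $c(\tilde X(m),\Omega(m))$.

*Step 3: small radii.* Put $\ell_\rho(z)=\rho^{-3}(\ell(\rho z)-\ell(0))$. In the variable $z=w/\rho$, the SAM field of $\ell$ with radius $\rho$ equals $\rho$ times the SAM field of $\ell_\rho$ with radius $1$. Since $\ell_\rho\to\mathcal C$ in $C^3$ on compact sets, (F1) proves (i).

For (ii), the subspace $\{w'=0\}$ is invariant. Its transverse linearization along $\mathcal A_\rho$ is

$$\dot w'=-\Big(H+\frac{\rho}{\|\nabla\ell(w)\|}H^2\Big)w'.$$

On $\mathcal A_\rho$ we have $\|\nabla\ell\|=O(\rho^2)$, so this contracts at a rate at least of order $1/\rho$. The tangent rates are $O(\rho)$, and (F4) applies. ∎

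### Proof of Corollary 1

By polarization, cubes of linear forms span all cubic forms. We can therefore choose data with $\mathcal C(w)=-\frac1N\sum_iy_i\langle w,x_i\rangle^3$. The loss then equals $\ell(0)+\mathcal C(w)+O(\|w\|^6)$.

For the second claim, let $X$ be an Anosov field, such as the suspension of a hyperbolic toral automorphism. For small $\varepsilon$, the field $\tilde X$ is also Anosov. Split tangent vectors of $M\times S^1$ into unstable, center-stable and circle components, and consider the cones

$$\|v^{cs}\|\le\|v^u\|,\qquad|v^\theta|\le K\|v^u\|.$$

Under the flow of $(\tilde X,\Omega)$, the component $v^\theta$ changes by the integral of $d\Omega(v^u+v^{cs})$. For large $K$ and then large $T$, the time-$T$ map thus sends these cones strictly into themselves and more than doubles $\|v^u\|$. Both properties are $C^1$-open. They hold on $\mathcal A_\rho$ for small $\rho$, after rescaling time, and they give a positive Lyapunov exponent at every point. ∎

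### Proof of Corollary 2

We use the standard reduction of momentum to a time change; see Kovachki & Stuart (2021). Shrink $W$ so that it is bounded and the field $F$ of (1) is smooth and nonzero on its closure. While the iterates remain in $W$, we have $\|v_k\|\le\sup_W\|F\|/(1-\gamma)$. The points $\tilde w_k=w_k-\frac{\eta\gamma}{1-\gamma}v_{k-1}$ are therefore within $O(\eta)$ of $w_k$, and

$$\tilde w_{k+1}-\tilde w_k=\frac{\eta}{1-\gamma}F(w_k)=\frac{\eta}{1-\gamma}F(\tilde w_k)+O(\eta^2).$$

Gronwall's inequality gives the tracking estimate on bounded time intervals.

By asymptotic stability, there are $r_0,T>0$ such that the flow keeps the closed $r_0$-neighborhood of $\mathcal A$ in a compact subset of $W$ and maps it, at time $T$, into the $r_0/2$-neighborhood. For small $\eta$, induction over windows of duration $T$ keeps the iterates in $W$ forever.

If $w_k$ converged, then $v_k\to0$ and hence $F(w_k)\to0$. This is impossible, because $F$ has no zero on the closure of $W$. ∎
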